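\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}^*}
\newcommand{\eps}{\epsilon}

\title{Selling Ad Slots of Arbitrary Quality\\ with Relaxed Consecutive Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sale of $m$ ad slots arranged in a line, where slot $j$ has quality $q_j$ and is worth $v_iq_j$ to buyer $i$. Deng, Goldberg, Sun, Tang and Zhang computed the optimal auction when buyer $i$ needs exactly $d_i$ consecutive slots and the qualities have a constant number of peaks. They showed that arbitrary qualities make the problem NP-hard. We keep the qualities arbitrary and ask what happens if ads can be shortened, so that buyer $i$ accepts any block of \emph{at most} $d_i$ consecutive slots.

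For every fixed $\eps>0$ we give a randomized, universally truthful auction that runs in time $m^{O(\log m)}$, up to a polynomial factor. In expectation it obtains a $1-\eps$ fraction of the optimal welfare or, with independent priors and public demands, of the optimal revenue. Under Gap-ETH and for small $\eps$, every algorithm needs time $m^{\Omega(\log m)}$, truthful or not. The exponent drops to $O(\log H)$ when the values lie within a known factor $H$ of each other, and to $O(k)$ when the demands are public and take $k$ values. These exponents are optimal in the same sense. The result for $k$ demands also holds in the original model, where ads cannot be shortened. With unrestricted demands, that model is APX-hard even when every value is $1$ or $2$.
\end{abstract}

\section{Introduction}

A rich media ad or a television commercial occupies several adjacent units of space or time. Deng, Goldberg, Sun, Tang and Zhang~\cite{DGSTZ} modeled this by placing two requirements on a position auction. The demand of a buyer is \emph{sharp}, meaning that she gets exactly $d_i$ slots or none, and it is \emph{consecutive}. Their optimal auction runs in polynomial time when the slot qualities have a constant number of local maxima, or peaks. That assumption suits a web page with a few focal points. It is less suitable for a long feed or a day of broadcasting, where attention rises and falls many times, and without it their problem is NP-hard.

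The two requirements give four markets, of which three have been studied. With neither requirement, a buyer takes any set of at most $d_i$ slots, and sorting gives an efficient allocation. Sharp demand alone is the subject of~\cite{CDGZ}, and both requirements together are the subject of~\cite{DGSTZ}. In the fourth market an ad must be shown in one piece but may be shortened, as happens with a responsive banner or a video that can be cut. We ask whether this flexibility can replace the limit on the number of peaks.

It can, at a quasi-polynomial cost. Nearly optimal auctions for this market can be run in time $m^{O(\log m)}$, and under a standard hypothesis no algorithm does better. Both bounds have the same cause: a line of $m$ slots can distinguish about $\log^2m$ kinds of buyers. Every market is close to one with $O(\log^2 m)$ kinds. Conversely, there are markets with $\Omega(\log^2m)$ kinds in which no kind has much use for the slots meant for another, although all buyers agree on the quality of every slot.

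\subsection{Modeling Approach and Results}

\begin{itemize}
\item[$\bullet$]{\bf Items.} There are $m$ slots in a line. Their non-negative qualities are listed explicitly and may have any number of peaks.
\item[$\bullet$]{\bf Buyers.} Each buyer receives at most one block of consecutive slots. Its length must equal $d_i$ under \emph{sharp} demand, and must be at most $d_i$ under \emph{relaxed} demand.
\item[$\bullet$]{\bf Valuations.} Buyer $i$ gains $v_i$ for each unit of quality in her block.
\end{itemize}

\noindent{\bf Results.} The table gives the time needed to obtain a $1-\eps$ fraction of the optimum for a small fixed $\eps$, omitting a fixed polynomial in the input size.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & relaxed demand & sharp demand\\\hline
no restriction & $m^{\Theta(\log m)}$ & APX-hard\\
values within a known factor $H\ge2$ & $m^{\Theta(\log H)}$ & APX-hard\\
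$k$ distinct public demands & $m^{\Theta(k)}$ & $m^{\Theta(k)}$
\end{tabular}
\end{center}
\begin{itemize}
\item[$\bullet$]{\bf Truthful mechanisms} attain all the upper bounds (Theorems~\ref{thm:k} and~\ref{thm:main}). They can maximize welfare or, with independent priors and public demands, revenue. The mechanism of the last row is deterministic. The others are universally truthful, and for welfare they allow the demands to be private as well. In particular, a fixed number of ad formats gives a polynomial time approximation scheme in the model of~\cite{DGSTZ} with no limit on the peaks.
\item[$\bullet$]{\bf Lower bounds} hold for all algorithms. The bounds on the exponents assume Gap-ETH, and treat $k$ and $H$ as sufficiently large constants (Theorem~\ref{thm:lower}). The APX-hardness is Theorem~\ref{thm:apx}.
\end{itemize}

\subsection{Related Works}

The closest work is~\cite{DGSTZ}, which gives no approximation for arbitrary qualities. Under either kind of demand, the allocation problem is a case of weighted job interval selection. The best guarantee that we know from this connection is $1/2$~\cite{BBFNS,BD}. The recent improvements for throughput maximization in~\cite{AGTWa} concern unweighted jobs with time windows. A cost minimization analogue of the sharp model, scheduling under time-of-use tariffs, has no constant approximation unless P${}={}$NP~\cite{FUZS}.

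Auctions for ads of different sizes under a limit on total space are studied in~\cite{CKSW,ABMMP,BBCK}. Colini-Baldeschi et al.~\cite{CMSW} give an exact dynamic program for a constant number of ad types with spacing rules, assuming that qualities decrease along the line.

Our upper bounds use several known ideas. We optimize exactly over a restricted range~\cite{NR}, learn from a discarded sample of bidders~\cite{DNS}, and group sizes by rank~\cite{FL}. Section~\ref{sec:types} uses probabilistic counters, which go back to Morris~\cite{Mo} and were used in dynamic programs by Lampis~\cite{La}. Our use of them also resembles Carr's replacement of a fixed horizon by a few memoryless stages~\cite{Ca}. Armbruster et al.~\cite{AGTWb} add a logarithmic number of budget constraints to a general class of dynamic programs (see the account in~\cite{BLR}). Theorem~\ref{thm:types} is a statement of that kind, and we claim no priority for it. We prove it because we need a deterministic, single-exponential bound for about $\log^2m$ constraints.

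Reductions of size $2^{O(\sqrt N)}$ are the usual route to quasi-polynomial lower bounds~\cite{AIM}. The new ingredient in ours is the two-dimensional family of buyers in Lemma~\ref{lem:orth}. Encoding a variable by conflicting intervals follows Spieksma~\cite{Sp}.

\subsection{Organization}

Section~\ref{sec:pre} defines the model and the class of mechanisms that we use. Section~\ref{sec:types} treats markets with few types of buyers. This is the building block for the auction with few demands in Section~\ref{sec:k} and for the general auction in Section~\ref{sec:main}. Section~\ref{sec:hard} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}

A market has $n$ buyers and $m\ge2$ slots. Slot $j\in[m]=\{1,\dots,m\}$ has quality $q_j\ge0$. A \emph{block} is a non-empty interval $I\subseteq[m]$, and its quality is $q(I)=\sum_{j\in I}q_j$. Buyer $i$ has a value $v_i\ge0$ and a demand $d_i\in[m]$. She \emph{accepts} $I$ if $|I|=d_i$ (sharp demand) or if $|I|\le d_i$ (relaxed demand). An \emph{allocation} gives disjoint acceptable blocks to some of the buyers, one block each. Its welfare is $\sum_iv_it_i$, where $t_i$ is the quality that $i$ receives. The maximum welfare is $\OPT$, or $\OPT(\vec v)$.

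A buyer who is handed an arbitrary block $I$ uses the best sub-block that she accepts. We write $q_i(I)$ for its quality, or $0$ if there is none. Upper bounds on running time omit a fixed polynomial in the input size, and $O_\eps$ hides constants that depend only on $\eps$. We assume that $1/\eps$ is an integer and at least $12$. Logarithms are to base $2$ unless indicated.

\begin{example}[Shortening helps]
Let three slots have quality $1$, and let two buyers have demand $2$ and values $3$ and $2$. The optimum is $6$ under sharp demand. It is $8$ under relaxed demand, because the second buyer can take the remaining slot.
\end{example}

\begin{example}[Demands cannot be rounded]\label{ex:round}
Let the qualities be $1,0,\dots,0,1$. A single relaxed buyer with demand $m$ obtains quality $2$, but with demand $m-1$ she obtains only $1$. So rounding demands down to powers of $1+\eps$ can lose half of the welfare.
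\end{example}

\subsection{Bayesian Mechanism Design}

For revenue we use the setting of~\cite{DGSTZ}. Demands are public. Values are independent, and $v_i$ has a known positive density on a bounded interval with left end $\underline v_i$. Let $\bar\phi_i$ be Myerson's ironed virtual value function. It is non-decreasing and never exceeds the top of the support, and we assume that it can be evaluated and inverted efficiently. Let $\Rev$ be the largest expected revenue of a Bayesian incentive compatible, individually rational mechanism.

\begin{lemma}[From \cite{My}]\label{lem:my}
We have $\Rev=\E[\OPT(\vec w)]$, where $w_i=\max\{\bar\phi_i(v_i),0\}$. Suppose that each $t_i(\vec v)$ is non-decreasing in $v_i$ and depends on $v_i$ only through $\bar\phi_i(v_i)$. Then the payments
\begin{equation}\label{eq:pay}
p_i(\vec v)=v_it_i(\vec v)-\int_{\underline v_i}^{v_i}t_i(s,v_{-i})\,ds
\end{equation}
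give a dominant strategy truthful, individually rational mechanism with expected revenue $\E[\sum_i\bar\phi_i(v_i)t_i(\vec v)]$.
\end{lemma}

We call a randomized mechanism \emph{universally truthful} if it is dominant strategy truthful and individually rational for every outcome of its coins.

\subsection{Layout Mechanisms}

\begin{definition}
A \emph{layout} is a set of disjoint blocks. A \emph{layout mechanism} first picks a set $S$ of buyers, independently of all reports. From public data and the reports of $S$ it computes a non-empty list $\mathcal R$ of layouts. It then chooses a layout in $\mathcal R$, and a matching between its blocks and the buyers outside $S$ with positive value, so as to maximize the sum of $v_iq_i(I)$ over matched pairs. Ties are broken by a fixed rule.
\end{definition}

\begin{lemma}\label{lem:layout}
Consider a layout mechanism.
\begin{itemize}
\item[a)] With VCG payments it is universally truthful. If $\mathcal R$ does not depend on the demands of buyers outside $S$, this also holds when demands are private.
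\item[b)] In the Bayesian setting fix $\theta\ge0$. Let $w_i=\bar\phi_i(v_i)$ if this number exceeds $\theta$, and $w_i=0$ otherwise. Running the mechanism on $\vec w$ with payments~(\ref{eq:pay}) is universally truthful and has expected revenue $\E[\sum_iw_it_i]$.
\end{itemize}
Given $\mathcal R$, the outcome and payments can be computed in time polynomial in $|\mathcal R|$ and the input size.
\end{lemma}
\begin{proof}
Fix $S$. Its members get nothing and pay nothing. The other buyers cannot influence $\mathcal R$, so the mechanism maximizes their welfare over a fixed set of outcomes, and a) is the VCG theorem.

For b), let $i\notin S$ receive qualities $t$ and $t'$ at weights $0<w_i<w_i'$, while the others contribute $Q$ and $Q'$ to the objective. Adding $w_it+Q\ge w_it'+Q'$ to $w_i't'+Q'\ge w_i't+Q$ gives $t\le t'$. Also $t_i=0$ when $w_i=0$. Thus Lemma~\ref{lem:my} applies, and $\sum_i\bar\phi_i(v_i)t_i=\sum_iw_it_i$.

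The outcome takes one maximum weight matching per layout. As a function of one buyer's weight, the objective is the upper envelope of at most $(m+1)|\mathcal R|$ lines, one for each layout and each choice of her block or of none. Their intercepts are values of matchings, and the envelope determines the payments.
\end{proof}

Taking $\theta=0$, a welfare guarantee that holds for all value vectors gives the same guarantee for revenue.

\section{Allocation for Few Types of Buyers}\label{sec:types}

The \emph{type} of a buyer is her pair of value and demand. In this section there are $K$ types, demand is sharp or relaxed, and incentives are ignored. Type $\tau$ has value $v_\tau$ and $n_\tau$ buyers, and we may assume $1\le n_\tau\le m$. A dynamic program that counts the winners of each type has up to $(m+1)^K$ states per slot. We reduce this to $2^{O_\eps(K)}$ by counting at random.

Put $\delta=\eps/4$, $C=\delta^{-4}$, $C_\tau=\min\{n_\tau,C\}$ and $\pi_\tau=C_\tau/n_\tau$. We scan the slots from left to right, keeping a counter $c_\tau$ for each type, initially $0$. At slot $j$ we may skip the slot. Alternatively, we may choose a type with $c_\tau<C_\tau$ and \emph{place} a block $[j,r]$ that it accepts. This earns the reward $v_\tau q([j,r])$. Afterwards $c_\tau$ increases by one with probability $\pi_\tau$, and the scan resumes at $r+1$. The largest expected reward from slot $j$ onward satisfies $g[m+1,\vec c\,]=0$ and
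\begin{equation}\label{eq:dp}
g[j,\vec c\,]=\max\left\{
\begin{array}{l}
g[j+1,\vec c\,]\\[4pt]
v_\tau q([j,r])+\pi_\tau\, g[r+1,\vec c+\vec e_\tau]+(1-\pi_\tau)\,g[r+1,\vec c\,]
\end{array}\right.
\end{equation}
where $\vec e_\tau$ is a unit vector and the second line ranges over the permitted pairs $(\tau,r)$.

\begin{lemma}\label{lem:reward}
$g[1,\vec 0\,]\ge(1-2\delta)\OPT$.
\end{lemma}
\begin{proof}
Go through the blocks of an optimal allocation. Attempt each one independently with probability $1-\delta$, and place it if its counter permits. If $\pi_\tau=1$, the counter always permits. Otherwise the counter is stochastically dominated by a binomial variable with mean $(1-\delta)C$ and variance at most $C$. By Chebyshev's inequality it has reached $C$ with probability at most $1/(\delta^2C)=\delta^2$. So each block is placed with probability at least $(1-\delta)(1-\delta^2)\ge1-2\delta$.
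\end{proof}

A policy may place more than $n_\tau$ blocks of type $\tau$. We \emph{trim} its output to an allocation by keeping only the $n_\tau$ best blocks of each type. The next lemma shows that no policy can gain much from a counter that happens to run slowly.

\begin{lemma}\label{lem:trim}
For every policy, the expected welfare after trimming is at least $1-2\delta$ times the expected reward.
\end{lemma}
\begin{proof}
Let $N_{\tau,\theta}$ count the placed blocks of type $\tau$ with quality above $\theta$. The reward and the welfare are respectively
\begin{equation}\label{eq:layers}
\sum_\tau v_\tau\int_0^\infty N_{\tau,\theta}\,d\theta
\qquad\text{and}\qquad
\sum_\tau v_\tau\int_0^\infty\min\{N_{\tau,\theta},n_\tau\}\,d\theta .
\end{equation}
Fix $\tau$ and $\theta$, and write $N=N_{\tau,\theta}$. It suffices to show $\E[(N-n_\tau)^+]\le2\delta\E[N]$. This is trivial if $\pi_\tau=1$, so assume $C_\tau=C$.

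Give type $\tau$ an infinite sequence of coins with heads probability $\pi_\tau$, and reveal the next coin after each of its placements. Let $s=\lceil\delta n_\tau\rceil$. On the event $N\ge s$, consider the moment when the $s$-th block counted by $N$ is chosen, before its coin is revealed. Let $T$ be the number of unrevealed coins up to and including the $C$-th head among them. Conditional on $N\ge s$, the variable $T$ is negative binomial, with mean $C/\pi_\tau=n_\tau$ and standard deviation at most $n_\tau/\sqrt C=\delta^2n_\tau$.

At most $T$ blocks of type $\tau$ are placed from that moment on. Hence $N\le s-1+T\le\delta n_\tau+T$. Since $N>n_\tau$ implies $N\ge s$, we get
\[
(N-n_\tau)^+\le\delta N+\mathbf 1[N\ge s]\cdot|T-n_\tau|.
\]
Markov's inequality gives $\Pr[N\ge s]\le\E[N]/(\delta n_\tau)$. So the last term has expectation at most $\delta\E[N]$.
\end{proof}

\begin{theorem}\label{thm:types}
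For sharp or relaxed demand with $K$ types, an allocation of welfare at least $(1-\eps)\OPT$ can be computed deterministically in time $2^{O_\eps(K)}$.
\end{theorem}
\begin{proof}
Solve~(\ref{eq:dp}), which has at most $(m+1)(C+1)^K$ states, and fix a maximizing action in each state. By the two lemmas, this policy has expected welfare at least $(1-4\delta)\OPT$ after trimming.

We remove the coins by conditional expectations. The integrands in~(\ref{eq:layers}) change only at the qualities of blocks, so at most $m^2+1$ thresholds $\theta$ matter. For each type $\tau$, threshold $\theta$, state, and current count $u\le m$ of type $\tau$ blocks above $\theta$, backward induction gives the conditional expectation of $\min\{N_{\tau,\theta},n_\tau\}$. These tables give the expected final welfare after any history. Run the policy, and resolve each coin in a way that has positive probability and does not decrease this expectation. All probabilities have the common denominator $\prod_\tau n_\tau^m$, so the numbers have polynomial length.
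\end{proof}

\section{Auction for Few Distinct Demands}\label{sec:k}

Theorem~\ref{thm:types} does not promise a monotone allocation rule, so we never run it on the bids. We run it on a family of artificial \emph{proxy markets}, and let the resulting layouts form $\mathcal R$. Two kinds of rounding keep this family small.

We first round values. A positive value $v$ is in \emph{class} $b\in\mathbb Z$ if $(1+\eps)^b\le v<(1+\eps)^{b+1}$. Let $H\in[2,\infty]$ be a known bound on the ratio of any two positive values, and put
\[
B=1+\big\lceil\log_{1+\eps}\min\{H,m/\eps\}\big\rceil=O_\eps(\log\min\{H,m\}).
\]
We may assume that some value is positive. Let $b^*$ be such that $b^*+B-1$ is the highest non-empty class. The \emph{rounded market} keeps the buyers of classes $b^*,\dots,b^*+B-1$, and lowers each value in class $b$ to $(1+\eps)^b$. Let $\OPT'$ be its optimum.

\begin{lemma}\label{lem:values}
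$\OPT'\ge(1-2\eps)\OPT$.
\end{lemma}
\begin{proof}
The buyer with the largest value $v_{\max}$ can cover a slot of the largest quality $q_{\max}$, so $\OPT\ge v_{\max}q_{\max}$. If $H\le m/\eps$, no buyer with positive value is deleted. Otherwise the deleted buyers have values at most $\eps v_{\max}/m$, and together contribute at most $\eps v_{\max}q_{\max}$ to any allocation. Lowering the values loses a further factor of at most $1+\eps$.
\end{proof}

Next we round numbers of buyers. Let $\eta=\eps^2/2$, $z_0=0$ and $z_{r+1}=z_r+1+\lfloor\eta z_r\rfloor$. The \emph{grid} $G$ consists of the $z_r$ that are at most $m$. Let $\lfloor x\rfloor_G$ be the largest element of $G$ not exceeding $x$. For a finite multiset $P$ of integers, let $P^{\ge}(\ell)$ be the number of its elements that are at least $\ell$. We call $P$ a \emph{$\Lambda$-list} if its elements lie in the set $\Lambda$ and $P^\ge(\ell)\in G$ for all $\ell$.

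\begin{lemma}\label{lem:grid}
The grid has $O_\eps(\log m)$ elements and the following properties.
\begin{itemize}
\item[a)] For $x\in[m]$, any run of more than $\eta x$ consecutive integers in $[x]$ meets $G$, and $\lfloor x\rfloor_G\ge(1-\eta)x$.
\item[b)] There are at most $2^{|\Lambda|+|G|}$ different $\Lambda$-lists.
\item[c)] For every multiset $U$ with elements in $\Lambda$, there is a $\Lambda$-list $P=\lfloor U\rfloor$ with $P^\ge(\ell)=\lfloor U^\ge(\ell)\rfloor_G$ for all $\ell$. It has at most $|U|$ elements, and its $j$-th largest element is at most that of $U$.
\end{itemize}
\end{lemma}
\begin{proof}
The size bound follows from $z_1=1$ and $z_{r+1}\ge(1+\eta)z_r$. Exactly $\lfloor\eta z_r\rfloor$ integers lie strictly between $z_r$ and $z_{r+1}$, which gives a). A list is determined by its set of distinct elements and the set of values of $P^\ge$, which gives b). For c), the function $\lfloor U^\ge(\ell)\rfloor_G$ is non-increasing, is at most $U^\ge(\ell)$, and drops only where $U^\ge$ drops.
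\end{proof}

All values in a proxy market will have the form $(1+\eps)^s$ with $0\le s<B$. In the analysis we multiply them by $(1+\eps)^{b^*}$, which does not affect approximation ratios. After this scaling, we call a proxy \emph{dominated} if its buyers can be mapped injectively to real buyers outside $S$ who have at least the same value and accept at least the same blocks. The real buyers can take over the layout computed for such a proxy. Hence \emph{the mechanism obtains at least $1-\eps$ times the optimum of every dominated proxy in its family}.

\begin{theorem}\label{thm:k}
Let demand be sharp or relaxed, with arbitrary qualities, and suppose that the demands are public and take $k$ distinct values. For every fixed $\eps>0$ there is a deterministic truthful mechanism with welfare at least $(1-\eps)\OPT$ that runs in time $m^{O_\eps(k)}$. In the Bayesian setting there is such a mechanism with expected revenue at least $(1-\eps)\Rev$.
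\end{theorem}
\begin{proof}
Take $S=\emptyset$ and $H=\infty$. A proxy is specified by one $\{0,\dots,B-1\}$-list $P_d$ for each demand $d$. It has a buyer with demand $d$ and value $(1+\eps)^s$ for each element $s$ of $P_d$. There are at most $2^{k(B+|G|)}$ proxies, each with at most $kB$ types. Theorem~\ref{thm:types} therefore computes $\mathcal R$ in time $m^{O_\eps(k)}$.

Let $U_d$ contain one copy of $s$ for each buyer of the rounded market with demand $d$ and class $b^*+s$. By Lemma~\ref{lem:grid}c), the proxy with $P_d=\lfloor U_d\rfloor$ is dominated.

Fix an optimal allocation of the rounded market. Let $Q_d(x)$ be the total quality of the $x$ best blocks held by buyers of demand $d$, or of all of them if there are fewer. This function is concave and non-decreasing, vanishes at $0$, and is constant from $m$ on. So $Q_d(\lfloor x\rfloor_G)\ge(1-\eta)Q_d(x)$ for all $x$. Define $\omega_s\ge0$ by $\omega_0+\dots+\omega_s=(1+\eps)^{b^*+s}$. The buyers of demand $d$ contribute at most $\sum_s\omega_sQ_d(U_d^\ge(s))$. If we give their blocks to the proxy buyers of demand $d$, with better blocks going to higher values, we obtain $\sum_s\omega_sQ_d(P_d^\ge(s))$.

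Thus the optimum of the proxy is at least $(1-\eta)\OPT'$, and the mechanism obtains at least $(1-\eps)(1-\eta)(1-2\eps)\OPT\ge(1-4\eps)\OPT$. Rescale $\eps$ and apply Lemma~\ref{lem:layout}.
\end{proof}

\section{Auction for Arbitrary Relaxed Demands}\label{sec:main}

We now allow any number of distinct relaxed demands. Example~\ref{ex:round} shows that we cannot round them to a scale fixed in advance. A scale read off the bids would let winners influence $\mathcal R$. Trying all possible scales, with $O_\eps(\log m)$ demands in each class, would cost $m^{O_\eps(\log^2m)}$. We therefore try all possibilities only for the $\kappa=\eps^{-4}$ largest demands of each class, and learn the rest of the scale from a sample.

Throughout this section, the buyers of a class are ordered by non-increasing demand, with ties broken by index. The mechanism builds $\mathcal R$ in four steps.
\begin{enumerate}
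\item Put each buyer in $S$ independently with probability $\eps$.
\item For each class $b$, number its \emph{sampled} buyers $1,2,\dots$ in order. Those whose number is in $G$ are \emph{markers}. Let $\Lambda_b$ be the set of their demands.
\item Form all proxies of the following kind. Choose $b_0\in\mathbb Z$. For each $0\le s<B$, choose a set $A_s\subseteq[m]$ with $|A_s|\le\kappa$ and a $(\Lambda_{b_0+s}\cup A_s)$-list $P_s$. The proxy has a buyer with value $(1+\eps)^s$ and demand $d$ for each element $d$ of $P_s$.
\item Let $\mathcal R$ consist of the layouts that Theorem~\ref{thm:types} computes for these proxies.
\end{enumerate}
At most $nB$ choices of $b_0$ make some $\Lambda_{b_0+s}$ non-empty, and all other choices give the same proxies. Since $|\Lambda_b|\le|G|$, the number of proxies is at most
\[
(nB+1)\big((m+1)^\kappa\,2^{\kappa+2|G|}\big)^B .
\]
Each has at most $B(\kappa+|G|)=O_\eps(B\log m)$ types. The running time is therefore $m^{O_\eps(B)}$.

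For the analysis, fix a class. The \emph{rank} of a buyer is her position among all buyers of the class, sampled or not. Call a rank \emph{marked} if it is at most $\kappa$ or belongs to a marker. Let $R_x$ be the length of the longest run of unmarked ranks in $[x]$.

\begin{lemma}\label{lem:runs}
If $x\le m$ and the class has at least $x$ buyers, then $\E[R_x]\le6\eps x$.
\end{lemma}
\begin{proof}
For $x\le\kappa$ we have $R_x=0$. Otherwise cut $[x]$ into at most $1/\eps$ pieces of length $\lceil\eps x\rceil$, followed by a shorter remainder. The sampled buyers of a piece receive consecutive numbers in $[x]$ in Step~2. If there are more than $\eta x$ of them, one is a marker by Lemma~\ref{lem:grid}a). Their number is binomial with mean at least $\eps^2x=2\eta x$. By Chebyshev's inequality it is at most $\eta x$ with probability at most $4/(\eps^2x)$.

So, except with probability $4/(\eps^3x)\le4\eps$, every piece contains a marked rank. In that case $R_x\le2(\lceil\eps x\rceil-1)\le2\eps x$. In every case $R_x\le x$.
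\end{proof}

\begin{lemma}\label{lem:proxy}
For each $S$ one can choose a dominated proxy in Step~3 so that its expected optimum is at least $(1-8\eps)\OPT'$.
\end{lemma}
\begin{proof}
Take $b_0=b^*$. For each $s$, let $A_s$ be the set of demands of the first $\kappa$ buyers of class $b^*+s$. Round the demand of each unsampled buyer of this class down to the nearest element of $\Lambda_{b^*+s}\cup A_s$, and discard her if there is none. Let $U_s$ be the resulting multiset and put $P_s=\lfloor U_s\rfloor$. Under relaxed demand, a buyer with a larger demand accepts more blocks. So this proxy is dominated, by Lemma~\ref{lem:grid}c).

Fix an optimal allocation of the rounded market, independently of $S$. Let $X$ be the set of blocks that it gives to class $b^*+s$. It suffices to show that the buyers of $P_s$ can take over blocks of $X$ whose expected total quality is at least $1-8\eps$ times that of $X$.

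The subsets of $X$ that can be matched into $P_s$, each block to a demand at least its length, form a transversal matroid. Let $X_\theta$ be the set of blocks of $X$ with quality above $\theta$, and let $M_\theta$ be the size of its largest matchable subset. By the greedy algorithm, the best matchable subset of $X$ has quality $\int_0^\infty M_\theta\,d\theta$. The total quality of $X$ is $\int_0^\infty|X_\theta|\,d\theta$. So fix $\theta$ and let $x=|X_\theta|\le m$. We must show $\E[x-M_\theta]\le8\eps x$.

Let $y_\ell$ count the blocks of $X_\theta$ with length at least $\ell$. The neighborhoods of the blocks are nested, so the deficiency form of Hall's theorem gives
\[
x-M_\theta=\max_\ell\big(y_\ell-P_s^\ge(\ell)\big)^+ .
\]
Consider $\ell$ with $y_\ell\ge1$. These $y_\ell$ blocks belong to different buyers of the class, so its first $y_\ell$ buyers all have demand at least $\ell$. Let $y$ be the last marked rank in $[y_\ell]$. Then $y\ge y_\ell-R_x$, and the demand at rank $y$ lies in $\Lambda_{b^*+s}\cup A_s$. Hence every unsampled buyer of rank at most $y$ still has demand at least $\ell$ after rounding.

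Let $S_x$ be the number of sampled buyers of rank at most $x$. We have shown $U_s^\ge(\ell)\ge y_\ell-R_x-S_x$. The right side is at most $x$, so Lemma~\ref{lem:grid}a) gives $P_s^\ge(\ell)\ge y_\ell-R_x-S_x-\eta x$. This holds for all $\ell$ at once. By Lemma~\ref{lem:runs},
\[
\E[x-M_\theta]\le\E[R_x]+\E[S_x]+\eta x\le6\eps x+\eps x+\eta x\le8\eps x.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let demand be relaxed, with arbitrary qualities, and fix $\eps>0$.
\begin{itemize}
\item[a)] There is a mechanism with expected welfare at least $(1-\eps)\OPT$ that is universally truthful even when both values and demands are private. It runs in time $m^{O_\eps(\log m)}$. If the positive values are known to lie within a factor $H\ge2$ of each other, time $m^{O_\eps(\log H)}$ suffices.
\item[b)] In the Bayesian setting with public demands, there is a universally truthful mechanism with expected revenue at least $(1-\eps)\Rev$. It runs in time $m^{O_\eps(\log m)}$. If all supports lie in $[1,H]$ with $H\ge2$, time $m^{O_\eps(\log H)}$ suffices.
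\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:values} and~\ref{lem:proxy}, the expected welfare is at least $(1-\eps)(1-8\eps)(1-2\eps)\OPT\ge(1-11\eps)\OPT$. The list $\mathcal R$ uses no report from outside $S$. After rescaling $\eps$, Lemma~\ref{lem:layout} gives a) and the first bound in b).

Now let all supports lie in $[1,H]$. Then $\Rev\ge\OPT(1,\dots,1)$, because any fixed allocation can be sold at price $1$ per unit of quality. Use Lemma~\ref{lem:layout}b) with $\theta=\eps$. Replacing the virtual values in $(0,\eps]$ by zero lowers the optimal virtual welfare by at most $\eps\OPT(1,\dots,1)\le\eps\Rev$. The remaining positive weights lie within a factor $H/\eps$ of each other. With this bound on the ratio, the mechanism runs in time $m^{O_\eps(\log H)}$ and earns at least $(1-11\eps)(1-\eps)\Rev$. Rescale $\eps$ again.
\end{proof}

\section{Lower Bounds}\label{sec:hard}

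A \emph{formula} has $N$ clauses of at most three literals each, and $\nu\le3N$ variables, each occurring at most $\Delta$ times. It is \emph{$\gamma$-far} if every assignment violates at least $\gamma N$ clauses. We use the randomized Gap Exponential Time Hypothesis (Gap-ETH)~\cite{Di16,MR} in the following form. There are constants $\lambda,\gamma\in(0,1)$ and $\Delta$ such that no bounded-error algorithm distinguishes satisfiable formulas from $\gamma$-far ones in time $O(2^{\lambda N})$. Bounding the occurrences loses no generality, by the linear size reduction of~\cite{PY}.

\subsection{The Exponents Are Optimal}

We need about $\log^2m$ groups of buyers, each with slots that are of little use to the others. There are only $O(\log m)$ scales of demand, so we also vary the size of a group. Fix the integer $\beta=\lceil200/\gamma\rceil$. For a point $c=(a,r)$ with non-negative integer coordinates, define
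\[
d_c=\beta^{3a},\qquad n_c=\beta^{3r},\qquad v_c=\beta^{-a-2r},\qquad\sigma_c=\beta^{-2a-r}.
\]
Group $c$ will have $n_c$ buyers with demand $d_c$ and value $v_c$. It is meant to occupy $n_c$ well separated blocks of $d_c$ slots of quality $\sigma_c$. On the blocks meant for $c'$, it is limited by its total demand, by the rule of one block per buyer, and by the supply. So it can earn at most
\[
F(c,c')=v_c\,\sigma_{c'}\min\{n_cd_c,\ n_cd_{c'},\ n_{c'}d_{c'}\}.
\]

\begin{lemma}\label{lem:orth}
For every point $c$ we have $F(c,c)=1$ and $\sum_{c'\ne c}F(c,c')\le32/\beta$.
\end{lemma}
\begin{proof}
Let $c'-c=(x,y)$. The three terms of $F(c,c')$ are powers of $\beta$ with exponents
\[
-2x-y,\qquad x-y,\qquad x+2y .
\]
These sum to zero, and their successive differences are $3x$ and $3y$. If three numbers sum to zero, the smallest is at most $-1/3$ times their range. Hence $F(c,c')\le\beta^{-\max\{|x|,|y|\}}$, and $F(c,c)=1$. At most $8s$ points have $\max\{|x|,|y|\}=s$, and $\sum_{s\ge1}8s\beta^{-s}=8\beta/(\beta-1)^2\le32/\beta$.
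\end{proof}

\begin{lemma}\label{lem:red}
Let $\eps_1=\gamma/(24\Delta+2)$. Suppose that the clauses of a formula are identified with distinct points of $\{0,\dots,L\}^2$, where $L\ge1$. In time $2^{O(L)}$ one can construct a number $W$ and a market with $n\le m\le2^{O(L)}$ such that:
\begin{itemize}
\item[$\bullet$] if the formula is satisfiable, then $\OPT\ge W$, even under sharp demand;
\item[$\bullet$] if the formula is $\gamma$-far, then $\OPT\le(1-\eps_1)W$, even under relaxed demand.
\end{itemize}
The types in the market are the pairs $(v_c,d_c)$ of the clauses, and one more type whose value is $\min_cv_c/\beta$.
\end{lemma}
\begin{proof}
Put $V=\min_cv_c/\beta$, $D=2\Delta\beta^{6L+2}$ and $\sigma_0=2\Delta/(VD)$. Since $V\ge\beta^{-3L-1}$, we have $\sigma_0\le\beta^{-3L-1}\le\sigma_c/\beta$ for every clause $c$. The market contains group $c$ for each clause $c$. It also contains $\nu$ \emph{large} buyers with value $V$ and demand $3D$.

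A \emph{cell} of $c$ is a block of $d_c$ slots of quality $\sigma_c$. A \emph{site} of $c$ consists of $n_c$ cells, each followed by $\beta^{3L}$ slots of quality $0$. Its length is at most $2\beta^{6L}\le D/\Delta$. For each variable $x$ we lay out a gadget of five segments of length $D$, followed by a gap:
\[
\underbrace{Z\quad Y_x\quad Z\quad Y_{\bar x}\quad Z}_{5D}\quad\underbrace{0\;0\cdots0}_{3D}
\]
Every slot of a $Z$ segment has quality $\sigma_0$, so the whole segment is worth $2\Delta$ to a large buyer. The segment $Y_\ell$ holds one site for each clause that contains the literal $\ell$, padded with slots of quality $0$. Thus $m=8D\nu$, which is $2^{O(L)}$ because $N\le(L+1)^2$. There are at least as many cells and $Z$ segments as buyers, so $n\le m$. Let $W=4\Delta\nu+N\le(12\Delta+1)N$.

Suppose that the formula has a satisfying assignment. In each gadget, give one large buyer the segment of the false literal together with its two neighbors. She gains at least $4\Delta$. Give group $c$ the cells of its site in the segment of one of its true literals. The group gains $n_cd_cv_c\sigma_c=1$. All demands are met exactly, and the welfare is at least $W$.

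Now suppose that the formula is $\gamma$-far, and take any allocation under relaxed demand. We split its welfare into five parts.

\smallskip\noindent\emph{1. Large buyers on cells.} A clause has at most three sites, of total quality at most $3n_cd_c\sigma_c=3/v_c$. So this part is at most $\sum_c3V/v_c\le3N/\beta$.

\smallskip\noindent\emph{2. Groups on $Z$ segments.} Group $c$ gains at most $n_cd_cv_c\sigma_0=\sigma_0/\sigma_c$. So this part is at most $N/\beta$.

\smallskip\noindent\emph{3. Groups on the cells of other clauses.} A block of length at most $\beta^{3L}$ meets at most one cell. Hence group $c$ holds at most $\min\{n_cd_c,\,n_cd_{c'},\,3n_{c'}d_{c'}\}$ slots in the cells of $c'$, and gains at most $3F(c,c')$ from them. By Lemma~\ref{lem:orth} this part is at most $96N/\beta$.

\smallskip\noindent\emph{4. Large buyers on $Z$ segments.} Let $h_x$ be the number of large buyers whose blocks meet the gadget of $x$. The gaps ensure that $\sum_xh_x\le\nu$. Call $x$ \emph{good} if $h_x=1$ and that block contains $Y_x$ or $Y_{\bar x}$. If $x$ is good, its gadget contributes at most $4\Delta$. If $h_x=1$ and $x$ is not good, the block meets at most one $Z$ segment, and the contribution is at most $2\Delta$. No gadget contributes more than $6\Delta$. In all cases the contribution is at most $3\Delta h_x$, plus $\Delta$ if $x$ is good. If $u$ variables are not good, this part is therefore at most $4\Delta\nu-\Delta u$.

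\smallskip\noindent\emph{5. Groups on their own cells.} Each group gains at most $1$. For each good variable, choose a literal whose segment is contained in the large buyer's block, and make it false. Set the other variables arbitrarily. At least $\gamma N-\Delta u$ clauses are violated and contain only good variables. All cells of these clauses are held by large buyers. So this part is at most $N-\gamma N+\Delta u$.

\smallskip
The five parts add up to at most $W-\gamma N+100N/\beta\le W-\gamma N/2\le(1-\eps_1)W$.
\end{proof}

The three lower bounds come from three ways of arranging the clauses in the plane. The numbers in the constructed markets have $O(\log m)$ bits, and the times below are total running times on such inputs.

\begin{theorem}\label{thm:lower}
Assume Gap-ETH. There are constants $\eps_0,\mu>0$ such that, under either sharp or relaxed demand, no randomized algorithm achieves expected welfare $(1-\eps_0)\OPT$ on markets with $n\le m$
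\begin{itemize}
\item[a)] in time $O(m^{\mu\log m})$;
\item[b)] in time $O(m^{\mu k})$ when there are at most $k$ distinct demands, for any sufficiently large fixed $k$;
\item[c)] in time $O(m^{\mu\log H})$ when all values lie within a factor $H$, for any sufficiently large fixed $H$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\eps_0=\eps_1/3$, and run such an algorithm on the market of Lemma~\ref{lem:red}. If the formula is satisfiable, Markov's inequality shows that the welfare exceeds $(1-\eps_1)W$ with probability at least $2/3$. If the formula is $\gamma$-far, this never happens. It remains to choose the points, and we may assume that $N$ is large compared with $k$ and $H$.

For a), use any $N$ points of the square with $L=\lceil\sqrt N\rceil$. Then $\log^2m=O(N)$.

For b), use points $(a,r)$ with $a\le k-2$ and $r\le L=\lceil N/(k-1)\rceil$. There are at most $k$ distinct demands, and $k\log m=O(N)$.

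For c), let $t=\lfloor\log_\beta H\rfloor$ and $R=\lceil N/t\rceil$. Use points $(2(R-r)+s,\,r)$ with $0\le r\le R$ and $0\le s<t$, and take $L=2R+t$. The value at such a point is $\beta^{-2R-s}$. So all values, including $V$, lie within a factor $\beta^t\le H$. Moreover $\log H\cdot\log m=O(N)$.

The hidden constants depend only on $\gamma$ and $\Delta$. For small $\mu$ the algorithm therefore runs in time $O(2^{\lambda N})$. So does the construction, once $k$ and $H$ are large enough. This contradicts Gap-ETH.
\end{proof}

The same bounds hold for revenue, with smaller constants. Let the value of buyer $i$ be uniform on $[v_i,(1+\eps_0/2)v_i]$. Then $\Rev\ge\OPT(\vec v)$. The expected revenue of an individually rational auction is at most $1+\eps_0/2$ times the expected welfare of its allocation at $\vec v$. So an auction that earns $(1-\eps_0/2)\Rev$ gives an algorithm of the kind excluded above.

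The ordinary Exponential Time Hypothesis is enough to exclude a polynomial time approximation scheme for relaxed demand. Dinur's PCP theorem~\cite{Di07} turns a 3-SAT instance with $N_0$ clauses into a gap instance with $N=N_0\log^{O(1)}N_0$ clauses. By the construction in a), such a scheme would decide it in time $2^{O(\sqrt N)}$.

\subsection{Sharp Demand with Two Values}

Theorem~\ref{thm:main} gives a polynomial time approximation scheme when all values are $1$ or $2$. The next result shows that this depends on the freedom to shorten ads.

\begin{theorem}[APX-Hardness]\label{thm:apx}
Under sharp demand there is a constant $\eps_2>0$ such that approximating $\OPT$ within a factor $1-\eps_2$ is NP-hard, even if all values are in $\{1,2\}$ and all qualities are in $\{0,1,4\}$.
\end{theorem}
\begin{proof}
By the PCP theorem and~\cite{PY}, it is NP-hard to distinguish satisfiable from $\gamma$-far formulas, for some constants $\gamma$ and $\Delta$. Give each occurrence of a variable its own copy, and join the copies of each variable by a cycle of implications. This preserves satisfiability, at most quadruples the number of clauses, and divides the least number of violated clauses by at most $\Delta$. So, with a smaller $\gamma$, we may assume that each variable occurs twice with one sign and once with the other. In particular $\nu\le N$.

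Clause $c\in[N]$ has one buyer with value $1$ and demand $c+2$. A \emph{bin} of $c$ is a block of $c+2$ slots with qualities $1,0,\dots,0,1$. Each variable has one bin for the clause of each of its occurrences, arranged as
\[
1\;\;4\;\;\underbrace{1\,0\cdots0\,1}_{\text{bin}}\;\;4\;\;\underbrace{1\,0\cdots0\,1}_{\text{bin}}\;\;4\;\;\underbrace{1\,0\cdots0\,1}_{\text{bin}}\;\;4\;\;1\;\;\underbrace{0\cdots0}_{N+2}
\]
where the middle bin belongs to the literal that occurs once. We call the $w=4\nu$ slots of quality $4$ \emph{walls}. There are also $w$ \emph{wall buyers}, with value $2$ and demand $2$.

Given a satisfying assignment, let each wall buyer take a wall and an adjacent slot outside the bins of true literals. Let each clause buyer take one of her bins that belongs to a true literal. The welfare is $10w+2N\le42N$.

Conversely, take any allocation, and suppose that $f$ walls are not held by wall buyers. No two slots of quality $1$ are adjacent, so the wall buyers gain at most $2w+8(w-f)$. A clause buyer whose block contains $j\ge1$ walls gains at most $4j+2(j+1)\le1+7j$. If her block contains no wall, she gains at most $1$, unless the block is exactly a bin. In that case she gains $2$, and by its length the bin belongs to her own clause. If $e$ clause buyers hold exactly a bin, the welfare is thus at most
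\[
(10w-8f)+(N+e+7f)=10w+N+e-f .
\]
If two neighboring bins are both held in this way, no wall buyer can hold the wall between them. So after discarding at most $f$ of the $e$ bins, no two are neighbors, and their literals can all be made true. For a $\gamma$-far formula this gives $e-f\le(1-\gamma)N$, and the welfare is at most $10w+2N-\gamma N$. Any $\eps_2<\gamma/42$ works.
\end{proof}

\section{Conclusion and Discussion}

For nearly optimal auctions in polynomial time, the limit on quality peaks can be exchanged for a constant number of ad formats. It can also be exchanged for ads that may be shortened together with a bounded range of values. If ads may be shortened and nothing else is assumed, time $m^{O(\log m)}$ suffices, and under Gap-ETH this exponent has the right order. The constants hidden in our exponents grow polynomially in $1/\eps$, so the mechanisms classify the complexity of the problem but are not practical as they stand.

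Three questions remain. The first is whether the sample in Section~\ref{sec:main} can be avoided, giving a deterministic truthful mechanism with the same running time. The second is the best constant ratio achievable in polynomial time, under either kind of demand. The third concerns the other two solution concepts of~\cite{DGSTZ}, competitive equilibrium and envy-free pricing, which we have not studied under relaxed consecutive demand.

\end{document}
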